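# Obtuse Covering Cones: The Cone Algorithm Beyond the Right Angle

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wan's cone algorithm replaces the right angle in the perceptron rule by an acute angle, and finds a covering cone for a linearly contained set. We ask what the same rule does with an obtuse angle. Linear containment can then be replaced by a condition on the number of vectors alone. Let $\sigma$ be the fraction of the sphere left outside the cone. For every set of $m$ unit vectors in $R^n$ with $m\sigma$ below a constant multiple of $n$, most sufficiently long initial axes lead to a covering cone under every order of corrections. Unless the angle is very close to $90^\circ$, a suitable initial length gives $O(m\sigma)=O(n)$ corrections, although $m$ may be exponential in $n$. Conversely, a larger constant multiple of $n/\sigma$ vectors can make the algorithm cycle. Its capacity is therefore of order $n/\sigma$, uniformly in the dimension and the angle. For the perceptron with a negative margin, this attains on arbitrary data, up to a constant factor, the threshold previously proved for convex programming on Gaussian data.**

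***Index Terms*—Perceptron, cone algorithm, covering cones, negative margin, capacity, nonconvex feasibility, spherical caps.**

## I. INTRODUCTION

Let $Y=\{\mathbf y_1,\ldots,\mathbf y_m\}$ be a set of unit vectors in $R^n$, $n\ge3$, and let $\langle\mathbf w,\mathbf x\rangle$ denote the angle between two vectors. The cone

$$C(\mathbf w,\theta)=\{\mathbf x\mid\langle\mathbf w,\mathbf x\rangle\le\theta\}$$

is a *covering cone* of $Y$ if it contains $Y$. We call it *obtuse* if $90^\circ<\theta<180^\circ$. An acute covering cone exists only when $Y$ is *linearly contained*, that is, lies in an open halfspace bounded by a hyperplane through the origin. An obtuse one may exist when $Y$ surrounds the origin. Finding it is a nonconvex problem, known in learning theory and statistical physics as the negative perceptron problem [6], [11].

The cone algorithm of Wan [15] corrects an axis by the rule

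$$\mathbf w_{k+1}=\mathbf w_k+\mathbf y_i,\qquad\text{if }\mathbf w_k^T\mathbf y_i\le\|\mathbf w_k\|\cos\theta. \tag{1}$$

For $\theta=90^\circ$ this is the perceptron rule. Wan considered $\theta_s<\theta\le90^\circ$, where $\theta_s$ is the angle of the smallest covering cone. He showed that all sufficiently late corrections turn the axis towards the axis of that cone. The same rule was later studied as the perceptron with fixed margin, and Panagiotakopoulos and Tsampouka proved the following bound [13].

*Theorem 1:* Let $Y$ be linearly contained and $\cos\theta=(1-\nu)\cos\theta_s$, where $0<\nu\le1$. Starting from $\mathbf w_0=\mathbf 0$, rule (1) makes

$$O\left(\frac1{\nu\cos^2\theta_s}\ln\frac2{\nu\cos\theta_s}\right)$$

corrections.

For an obtuse angle, every correction is also a perceptron correction. The axis therefore stays bounded, by the perceptron cycling theorem [1]. That theorem does not say whether the algorithm stops, and we know of no earlier convergence theorem for (1) in this range.

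In this paper, we determine up to an absolute constant how many arbitrary vectors the algorithm can enclose in an obtuse cone. We also bound the number of corrections and the length of the initial axis, and compare the algorithm with other methods for the problem.

## II. THE OBTUSE CONE ALGORITHM

The analysis in [15] depends on the growth of the axis, which makes successive rotations smaller. With an obtuse angle a long axis shrinks, so the rotations become larger. Two vectors already defeat an unlucky start: if $Y=\{\mathbf y,-\mathbf y\}$ and $\mathbf w_0$ is a multiple of $\mathbf y$, the algorithm never stops. How many vectors does it take to defeat a random start?

Throughout, $90^\circ<\theta<180^\circ$ and $\mathbf u$ is uniform on the unit sphere. We write

$$c=-\cos\theta,\qquad s=\sin\theta,\qquad \sigma=\Pr(u_1\ge c),\qquad L=nc+\frac2c .$$

A cone with a random axis misses $m\sigma$ vectors of $Y$ on average. Guessing is thus guaranteed to have a chance of success when $m\sigma<1$.

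*The obtuse cone algorithm:* Choose a length $R$ and put $\mathbf w_0=R\mathbf u$. While some vector satisfies the condition in (1), correct the axis with any such vector.

A sequence of corrections obtained in this way is a *run*. The choices may be made by an adversary who knows $Y$ and $\mathbf w_0$. Let $N$ be the supremum of the numbers of corrections over all runs from $\mathbf w_0$. If $N$ is finite, every run ends with a covering cone.

*Theorem 2 (the convergence theorem):* Let $Y$ be any set of $m$ unit vectors and let $R\ge2L$. Put

$$\delta=\frac{e^2m\sigma}{n},\qquad \xi=1-\sqrt{\frac L{2R}} .$$

For every $0<\zeta\le\xi^2$,

$$\Pr\left(N>\frac{\zeta R}{c\,\xi}\right)\le\frac\delta\zeta . \tag{2}$$

If $\zeta>\delta$, the same probability is also at most

$$\exp\left(-\frac{(n-2)s^2}{2+nc^2}\left(\sqrt\zeta-\sqrt\delta\right)^2\right). \tag{3}$$

*Proof:* See the Appendix.

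The proof replaces the axis of the smallest covering cone by a vector $\mathbf x$ that depends on the start. This vector has length at most one and satisfies slightly tightened constraints. The main step shows that it can be chosen very close to $\mathbf u$, whatever $Y$ is. The nonnegative quantity $\|\mathbf w_k\|-\mathbf x^T\mathbf w_k$ then falls at every correction, and is used up before the axis becomes short.

Taking $R=2L$ and $\zeta=\delta/p$ in (2), and noting that $L/c\le3n$ when $nc^2\ge1$, gives the following.

*Corollary 1:* Let $nc^2\ge1$, $R=2L$ and $0<p<1$. If $m\sigma\le pn/30$, then with probability at least $1-p$ every run stops within

$$89\,m\sigma/p\le3n$$

corrections.

For example, let $\theta=120^\circ$. A constant multiple of $n^{3/2}(4/3)^{n/2}$ arbitrary vectors are enclosed after at most $3n$ corrections, with probability at least $1/2$.

We next compare these results with earlier ones, and then show that they are of the right order.

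### A. Obtuse Angles Versus Acute Angles

Theorem 1 assumes that a smaller covering cone exists, and its bound depends on that cone. Theorem 2 assumes nothing about the positions of the vectors. Both proofs compare the length of the axis with a linear function of it, an idea due to Novikoff [12]. Our one-step estimate of the length is of the kind used in [13].

Wan also allows a coefficient $\rho_k$ in each correction. If $0<\rho_k\le1$, the proof of Theorem 2 gives the same bounds for $\sum_k\rho_k$ in place of the number of corrections. In particular, the conclusion that every run stops extends to nonzero vectors of unequal lengths at most one.

### B. The Obtuse Cone Algorithm Versus Other Algorithms

The negative perceptron is usually studied with $c=\kappa/\sqrt n$, where $\kappa>0$ is fixed and $n\to\infty$. Then $\sigma\to\Phi(-\kappa)$, where $\Phi$ is the standard normal distribution function, and $L=(\kappa+2/\kappa)\sqrt n$. Taking $R/L$ to be a large constant and $\zeta=\xi^2$ in (3), we obtain:

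*Corollary 2:* Fix $\kappa>0$ and $0<\alpha<e^{-2}/\Phi(-\kappa)$. There is a constant $A$ such that, for $R=A\sqrt n$ and every set of at most $\alpha n$ unit vectors, all runs stop within $An/\kappa$ corrections with probability $1-e^{-\Omega(n)}$.

Montanari, Zhong and Zhou [11] treated independent Gaussian vectors. They proved that maximizing a linear function over a convex relaxation succeeds up to $m/n=(1+o(1))/\Phi(-\kappa)$ as $\kappa\to\infty$. On the evidence of simulations, they expected gradient methods to do as well. Message passing algorithms have also been analyzed for random data; see [6] and the account of later work in [4]. Corollary 2 gives up a constant factor against [11]. In return it holds for every data set and uses only the perceptron correction.

For arbitrary data one can use the algorithms of discrepancy theory [7], [10], [14]. These solve a more constrained problem, and their stated guarantees lose a constant factor in $\kappa$, which costs a power of $\sigma$ in $m$. Table I gives the comparison. Recall that $1/\Phi(-\kappa)\sim\sqrt{2\pi}\,\kappa e^{\kappa^2/2}$.

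TABLE I
GUARANTEED VALUES OF $m/n$ FOR $\cos\theta=-\kappa/\sqrt n$

| Method | Data | $m/n$ |
|---|---|---|
| Random guess | arbitrary | $n^{-1}/\Phi(-\kappa)$ |
| Partial coloring, as stated in [10] | arbitrary | $e^{\kappa^2/32}/16$ |
| Convex programming [11] | Gaussian | $(1+o(1))/\Phi(-\kappa)$ |
| Cone algorithm, any order | arbitrary | $e^{-2}/\Phi(-\kappa)$ |

The mere existence of a covering cone when $m\sigma$ is a small multiple of $n$ is a spherical counterpart of the covering bound of Coxeter, Few and Rogers [5]. Our subject is whether local corrections find such a cone, which existence does not decide.

### C. The Capacity

The range of Theorem 2 cannot be enlarged by more than a constant factor, even for random data.

*Theorem 3 (the cycling theorem):* There is an absolute constant $C_0$ with the following property. Let $nc^2\ge1$, and let $\mathbf w_0$ be a fixed vector of length $R>0$. Let $Y$ consist of $m/2$ independent uniform unit vectors and their negatives. If

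$$m\sigma\ge C_0\min\left\{n,\ \frac Rc+\frac{\ln(2+2nc^2)}{c^2}\right\}, \tag{4}$$

then with probability at least $1-e^{-m\sigma/C_0}$ some run from $\mathbf w_0$ enters a cycle of period two.

*Proof:* See the Appendix.

Define the *capacity* $M(n,\theta,R)$ as the largest $m$ such that $\Pr(N<\infty)\ge1/2$ for every set of at most $m$ unit vectors.

*Theorem 4:* There is an absolute constant $C_1$ such that, for all $n\ge3$, all obtuse $\theta$ and all $R\ge2L$,

$$\left\lfloor\frac n{60\,\sigma}\right\rfloor\le M(n,\theta,R)\le\frac{C_1n}\sigma . \tag{5}$$

*Proof:* See the Appendix.

One might try to prove the upper bound by exhibiting a set with no covering cone. The coverings of the sphere in [3] give such sets, but with an extra logarithmic factor. Theorem 3 avoids this factor by using the dynamics.

### D. The Number of Corrections and the Initial Length

Present $m$ independent uniform vectors in turn. Each causes a correction at its first presentation with probability $\sigma$, independently of the past. The first pass alone therefore makes a binomial number of corrections with mean $m\sigma$. Hence the order $m\sigma$ in Corollary 1 cannot be improved.

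The initial length in Corollary 1 is of order $nc$. If $nc^2\to\infty$ and $R=o(nc)$, the minimum in (4) is $o(n)$. Averaging Theorem 3 over the start then gives $M(n,\theta,R)=o(n/\sigma)$. In this range, a start of smaller order cannot attain the full capacity.

## III. CONCLUSION

With an obtuse angle and a long random start, the cone algorithm needs no separability assumption. Its capacity is of order $n/\sigma$, which is $n$ times the number of vectors for which the union bound supplies a cone.

The sharp constant in (5) is not determined here. Also, the upper bound uses an unfavorable order of corrections. By [3], a well-chosen order could gain at most a factor $O(\ln n)$ on arbitrary sets. We do not know whether it can gain an unbounded factor.

## APPENDIX

Angles are now measured in radians. Let $F(t)=\Pr(u_1\ge t)$, so that $\sigma=F(c)$. The density of $u_1$ is $f(t)=\omega(1-t^2)^{(n-3)/2}$, where $\omega$ is a normalizing constant. The density of $\psi=\arccos u_1$ is $\omega\sin^{n-2}\psi$. Put $H(t)=tf(t)/F(t)$.

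Four lemmas lead to Theorem 2.

*Lemma 1:* The functions $\ln F(t)$ on $(-1,1)$ and $\ln F(\cos\psi)$ on $(0,\pi)$ are concave. Moreover,

$$H(t)\le\frac{1+(n-2)t^2}{1-t^2},\qquad0<t<1. \tag{6}$$

*Proof:* Both densities are log-concave, and hence so are their distribution functions and tails. Differentiation gives

$$-\frac d{dx}\,\frac{(1-x^2)f(x)}x=(n-2+x^{-2})f(x).$$

Integrating over $[t,1]$ yields $(1-t^2)f(t)/t\le(n-2+t^{-2})F(t)$, which is (6). □

We now fix the amount by which the constraints are tightened:

$$\varepsilon=\frac1{1+H(c)},\qquad b=(1-\varepsilon)c .$$

By (6),

$$s^2/\varepsilon\le2+(n-3)c^2\le c(L-c). \tag{7}$$

Put $\mathbf v_i=-\mathbf y_i$, and define

$$K=\{\mathbf x\mid\|\mathbf x\|\le1,\ \mathbf v_i^T\mathbf x\le b\text{ for all }i\},\qquad \eta(\mathbf u)=1-\max_{\mathbf x\in K}\mathbf x^T\mathbf u\ge0 .$$

Maximizing a linear function over such a relaxation is the method of [7] and [11]. Here it is used only in the analysis.

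The origin is strictly feasible, so Lagrange duality gives

$$\max_{\mathbf x\in K}\mathbf x^T\mathbf w=\min_{\lambda\ge0}Q_{\mathbf w}(\lambda),\qquad Q_{\mathbf w}(\lambda)=b\sum_i\lambda_i+\Big\|\mathbf w-\sum_i\lambda_i\mathbf v_i\Big\|. \tag{8}$$

The minimizers form a nonempty compact set. Let $\lambda(\mathbf w)$ be the lexicographically smallest one. This function is semialgebraic, hence measurable. It satisfies $b\sum_i\lambda_i(\mathbf w)\le\|\mathbf w\|$, and $\lambda(t\mathbf w)=t\lambda(\mathbf w)$ for $t>0$.

*Lemma 2:* Fix $i$ and a unit vector $\mathbf p\perp\mathbf v_i$. On the half circle $\cos\psi\,\mathbf v_i+\sin\psi\,\mathbf p$, $0<\psi<\pi$, the function $\lambda_i$ either vanishes identically or equals

$$g_\ell(\psi)=\begin{cases}\sin(\ell-\psi)/\sin\ell,&\psi<\ell,\\0,&\psi\ge\ell,\end{cases}$$

for some $\ell\in(0,\pi)$.

*Proof:* Order the vectors $\lambda$ first by $Q_{\mathbf w}(\lambda)$ and then lexicographically. Suppose that $\lambda_i(\mathbf w)>0$. Then $\lambda(\mathbf w)$ remains the best vector when the constraint $\lambda_i\ge0$ is dropped. Indeed, if some $\lambda'$ were better, convexity would make every point of the segment $(\lambda(\mathbf w),\lambda']$ better. The points of this segment near $\lambda(\mathbf w)$ satisfy the dropped constraint, which is a contradiction.

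Let $\mathbf e_i$ be the $i$th coordinate vector of $R^m$. Since $Q_{\mathbf w+t\mathbf v_i}(\lambda+t\mathbf e_i)=Q_{\mathbf w}(\lambda)+bt$, it follows that

$$\lambda(\mathbf w+t\mathbf v_i)=\lambda(\mathbf w)+t\mathbf e_i\qquad\text{if }\lambda_i(\mathbf w)>0\text{ and }t\ge-\lambda_i(\mathbf w). \tag{9}$$

Suppose that $\lambda_i(\mathbf p+t\mathbf v_i)$ is positive for some $t$. By (9), there is a real $a$ such that it equals $t-a$ for all $t\ge a$. It vanishes for $t<a$, since otherwise (9) would make it positive at $a$. Write $a=\cot\ell$. By homogeneity, $\lambda_i$ equals $\sin\psi\,\max(\cot\psi-\cot\ell,0)=g_\ell(\psi)$ on the half circle. □

Thus all the other vectors affect $\lambda_i$ on this half circle through the single number $\ell$. The next estimate holds for every $\ell$. Its first step is a spherical form of the integration by parts behind the degrees of freedom of the lasso [16]. Its second step is an inequality of Grünbaum's type [8].

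*Lemma 3:* If $\psi$ has density $\omega\sin^{n-2}\psi$, then for every $\ell\in(0,\pi)$,

$$E[g_\ell(\psi)(\cos\psi-b)]\le e^2\sigma\varepsilon/n. \tag{10}$$

*Proof:* Write $g=g_\ell$. On $(0,\ell)$ we have $g'\sin\psi=g\cos\psi-1$, and so

$$(g\sin^{n-1}\psi)'=(ng\cos\psi-1)\sin^{n-2}\psi .$$

The function $g\sin^{n-1}\psi$ vanishes at $0$ and at $\ell$. Hence $E[g\cos\psi]=F(\cos\ell)/n$. Put $q=E[g\cos\psi]/E[g]$, which lies in $(0,1)$. Then

$$E[g(\cos\psi-b)]=\frac{F(\cos\ell)}n\left(1-\frac bq\right). \tag{11}$$

We may assume $q>b$, since otherwise (10) is immediate.

We next show that

$$F(\cos\ell)\le e^2F(q). \tag{12}$$

Condition on $\psi<\ell$. The variable $X=\ln F(\cos\ell)-\ln F(\cos\psi)$ is then exponential with mean one. As a function of $\psi$, it is decreasing, convex by Lemma 1, and zero at $\ell$. So $X/(\ell-\psi)$ is nonincreasing in $\psi$. On the other hand, $g/(\ell-\psi)$ is nondecreasing in $\psi$, because $\sin x/x$ decreases on $(0,\pi)$. Therefore $g=Xh(X)$ with $h$ nonincreasing. Since $E[X(X-2)]=0$,

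$$E[g\cdot(X-2)]=E[X(X-2)(h(X)-h(2))]\le0 .$$

Jensen's inequality for $\ln F$, under the distribution weighted by $g$, now gives

$$\ln F(q)\ge\frac{E[g\ln F(\cos\psi)]}{E[g]}=\ln F(\cos\ell)-\frac{E[gX]}{E[g]}\ge\ln F(\cos\ell)-2 .$$

This proves (12).

Finally, put $d=H(c)(q/c-1)$. The concave functions $\ln F(q)$ and $1-b/q$ lie below their tangents at $q=c$. Since $b/c=\varepsilon H(c)$, this says that

$$F(q)\le\sigma e^{-d},\qquad1-b/q\le\varepsilon(1+d)\le\varepsilon e^d .$$

Substituting these bounds and (12) into (11) proves (10). □

*Lemma 4:* For every $Y$, we have $E[\eta(\mathbf u)]\le\varepsilon\delta$.

*Proof:* Let $\lambda=\lambda(\mathbf u)$ and $\mathbf r=\mathbf u-\sum_i\lambda_i\mathbf v_i$. Then

$$1=\mathbf u^T\mathbf u\le\sum_i\lambda_i\mathbf v_i^T\mathbf u+\|\mathbf r\| .$$

Subtracting (8), we get

$$\eta(\mathbf u)\le\sum_i\lambda_i(\mathbf u)(\mathbf v_i^T\mathbf u-b).$$

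For the $i$th term, write $\mathbf u=\cos\psi\,\mathbf v_i+\sin\psi\,\mathbf p$, where $\mathbf p$ is a unit vector orthogonal to $\mathbf v_i$. The angle $\psi$ is independent of $\mathbf p$ and has the density in Lemma 3. By Lemmas 2 and 3, the expectation of this term given $\mathbf p$ is at most $e^2\sigma\varepsilon/n$. Summing over $i$ proves the lemma. □

*Theorem 2 (restated):* If $R\ge2L$ and $0<\zeta\le\xi^2$, the probability that $N>\zeta R/(c\xi)$ is at most $\delta/\zeta$. If $\zeta>\delta$, it is also at most (3).

*Proof:* Suppose that $\eta(\mathbf u)\le\varepsilon\zeta$. We show that $N\le\zeta R/(c\xi)$. Choose $\mathbf x\in K$ with $\mathbf x^T\mathbf u\ge1-\varepsilon\zeta$. For an arbitrary run, put

$$V_k=\|\mathbf w_k\|-\mathbf x^T\mathbf w_k\ge0,\qquad r_0=(1-\xi)R=\sqrt{LR/2}.$$

Then $V_0\le\varepsilon\zeta R$, $r_0\ge L>c$ and $L/(2r_0)=1-\xi$.

Consider a correction made when $r=\|\mathbf w_k\|\ge r_0$. From (1),

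$$\|\mathbf w_{k+1}\|^2\le r^2-2cr+1=(r-c)^2+s^2 .$$

Using (7) and $(L-c)/(r-c)\le L/r\le L/r_0$, we obtain

$$\|\mathbf w_{k+1}\|\le r-c+\frac{s^2}{2(r-c)}\le r-c+c\varepsilon(1-\xi). \tag{13}$$

Because $\mathbf x\in K$,

$$\mathbf x^T\mathbf w_{k+1}\ge\mathbf x^T\mathbf w_k-c(1-\varepsilon). \tag{14}$$

Together these give $V_{k+1}\le V_k-c\varepsilon\xi$.

Suppose now that the run makes at least $k$ corrections and that $\mathbf w_0,\ldots,\mathbf w_{k-1}$ all have length at least $r_0$. From $V_k\ge0$ we get

$$k\le\zeta R/(c\xi). \tag{15}$$

By (14), (15) and $\zeta\le\xi^2$,

$$\|\mathbf w_k\|\ge\mathbf x^T\mathbf w_k\ge R\left(1-\varepsilon\zeta-(1-\varepsilon)\frac\zeta\xi\right)\ge R\left(1-\frac\zeta\xi\right)\ge r_0 .$$

By induction, the length never falls below $r_0$, and (15) holds throughout the run.

It remains to bound $\Pr(\eta>\varepsilon\zeta)$. Lemma 4 and Markov's inequality give (2). For (3), observe that

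$$G(\mathbf u):=\sqrt{2\eta(\mathbf u)}=\min_{\mathbf x\in K}\sqrt{\|\mathbf u-\mathbf x\|^2+1-\|\mathbf x\|^2}.$$

This is the distance from $(\mathbf u,0)$ to a fixed subset of $R^{n+1}$, so $G$ is 1-Lipschitz. Every 1-Lipschitz function on the unit sphere of $R^n$ satisfies

$$\Pr(G\ge E[G]+t)\le e^{-(n-2)t^2/2},\qquad t\ge0$$

(see [9, Ch. 2]). Lemma 4 gives $E[G]\le\sqrt{2\varepsilon\delta}$. Take $t=\sqrt{2\varepsilon}(\sqrt\zeta-\sqrt\delta)$. Since $\varepsilon\ge s^2/(2+nc^2)$ by (7), we obtain (3). □

Two further lemmas lead to Theorem 3. The first shows that one pass over enough new vectors reaches a cycle. The second shortens an axis of any length to length $O(nc)$.

*Lemma 5:* Let the axis be a fixed nonzero vector of length at most $R$, and put

$$J(R)=\lceil2R/c\rceil+\lceil c^{-2}\ln(2+2nc^2)\rceil+1 .$$

Take two blocks of $B$ independent uniform unit vectors each, together with their negatives, and let $\mu=B\sigma\ge3J(R)$. With probability at least $1-2e^{-\mu/12}$, some run enters a cycle of period two.

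*Proof:* A correction $\mathbf w\to\mathbf w+\mathbf y$ that does not shorten the axis can be undone. To see this, let $a=-\mathbf w^T\mathbf y>0$. The inequality $\|\mathbf w+\mathbf y\|\ge\|\mathbf w\|$ means that $1-a\ge a$. The two axes have the same component orthogonal to $\mathbf y$, and their components along $\mathbf y$ are $-a$ and $1-a$. Therefore

$$\langle\mathbf w+\mathbf y,-\mathbf y\rangle\ge\langle\mathbf w,\mathbf y\rangle\ge\theta .$$

Corrections with $\mathbf y$ and $-\mathbf y$ can thus alternate forever. It suffices to find one correction that does not shorten the axis.

Go through the pairs $\pm\mathbf y_j$ once, making one correction whenever a member of the current pair permits it. The axis is almost surely never zero. Let $\tau_j=|\mathbf w^T\mathbf y_j|/\|\mathbf w\|$, where $\mathbf w$ is the axis when pair $j$ is reached. By rotational invariance, the $\tau_j$ are independent, and $\Pr(\tau_j\ge t)=2F(t)$ for $t\ge0$. A correction changes the length $r$ to $r'$, where

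$$r'^2=r^2-2r\tau_j+1. \tag{16}$$

Choose $c<t_1<t_2<1$ with $F(t_1)=2\sigma/3$ and $F(t_2)=\sigma/3$. Call $j$ *deep* if $\tau_j\ge t_2$, and *shallow* if $c\le\tau_j\le t_1$. Each event has probability $2\sigma/3$. By Chernoff's bound, the first block has at least $J(R)$ deep indices except with probability at most $e^{-\mu/12}$. The second has a shallow index except with probability at most $e^{-2\mu/3}$. Assume both, and suppose that every correction shortens the axis.

By (16), just before the shallow correction we have $r>1/(2t_1)$. The same then holds at all earlier times. Put $\rho=1/(2t_2)$. Concavity of $\ln F$ gives $\ln2\le(t_2-t_1)H(t_2)/t_2$. Hence, by (6), at all those times

$$\frac{r-\rho}\rho>\frac{t_2-t_1}{t_1}\ge\frac{\ln2}{H(t_2)}>\frac{1-t_2^2}{2+2nt_2^2}. \tag{17}$$

A deep correction satisfies

$$r-r'\ge\frac{r^2-r'^2}{2r}\ge\frac{t_2(r-\rho)}r .$$

While $r>2\rho$, this decrease exceeds $c/2$. So $r\le2\rho=1/t_2$ after $\lceil2R/c\rceil$ deep corrections. Each later deep correction multiplies $r-\rho$ by at most $1-t_2^2$.

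The function $x^{-1}\ln(2+2nx)$ is decreasing for $x>0$. The first block therefore contains at least $1+t_2^{-2}\ln(2+2nt_2^2)$ of these later deep corrections. Using $1-t_2^2\le e^{-t_2^2}$ for all but one of them, we find that at the end of the block

$$\frac{r-\rho}\rho\le\frac{1-t_2^2}{2+2nt_2^2}.$$

This contradicts (17). □

*Lemma 6:* There is an absolute constant $C_2$ such that the following holds. Let $nc^2\ge1$ and fix $\mathbf w_0\ne\mathbf 0$. Take $B$ independent uniform unit vectors and their negatives, with $\mu=B\sigma\ge C_2n$. With probability at least $1-2e^{-\mu/50}$, some sequence of corrections leads to a nonzero axis of length at most $12nc$.

*Proof:* Put $\mathbf u_0=\mathbf w_0/\|\mathbf w_0\|$ and $\beta=1/(4\sqrt n)$. The vectors that permit a correction at $\mathbf w_0$ can be written as

$$\mathbf y_j=-\cos\psi_j\,\mathbf u_0+\sin\psi_j\,\mathbf p_j,\qquad0\le\psi_j\le\pi-\theta,\qquad j=1,\ldots,k .$$

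Their number $k$ is binomial with mean $2\mu$, so $\Pr(k<\mu)\le e^{-\mu/4}$. Given $k$, the $\mathbf p_j$ are independent and uniform on the unit sphere of $\mathbf u_0^\perp$. We shall use the following property:

$$\text{for every }\mathbf z\perp\mathbf u_0,\text{ some }j\text{ satisfies }\mathbf p_j^T\mathbf z\le-\beta\|\mathbf z\|. \tag{18}$$

For a unit vector $\mathbf z\perp\mathbf u_0$, the symmetric variable $\mathbf p_j^T\mathbf z$ has second moment $1/(n-1)$ and fourth moment at most $3/(n-1)^2$. The Paley–Zygmund inequality gives

$$\Pr(\mathbf p_j^T\mathbf z\le-\beta)\ge(15/16)^2/6>1/8 .$$

Halfspaces of $\mathbf u_0^\perp$ have Vapnik–Chervonenkis dimension $n$. By [2], for $k\ge\max(n,64)$, the probability that $k$ independent points miss some halfspace of probability greater than $1/8$ is at most $2(2ek/n)^n2^{-k/16}$. This is at most $e^{-k/50}$ when $k\ge C_2n$ and $C_2$ is large. Thus (18) holds with the probability stated in the lemma.

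Assume (18). Write the current axis as $\mathbf w=r\mathbf u_0+\mathbf z$ with $\mathbf z\perp\mathbf u_0$. Initially $\mathbf z=\mathbf 0$. While $r\ge8nc$, add the first vector $\mathbf y_j$ supplied by (18).

If $\|\mathbf z\|\ge s/(2\beta)$, this step does not increase $\|\mathbf z\|$, because $\sin\psi_j\le s$. Otherwise it increases $\|\mathbf z\|$ by at most $s$. Hence at all times

$$\|\mathbf z\|\le s/\beta=4s\sqrt n. \tag{19}$$

We check that each step is permitted by (1). We have

$$-\mathbf w^T\mathbf y_j\ge r\cos\psi_j+\beta\|\mathbf z\|\sin\psi_j .$$

The right side is concave in $\psi_j\in[0,\pi-\theta]$. It is therefore enough to show that it is at least $c\|\mathbf w\|$ at both endpoints. At $\psi_j=0$, this is equivalent to $sr\ge c\|\mathbf z\|$, which follows from (19) and $r\ge8nc$. The same two bounds give $c\|\mathbf z\|\le2r\beta s$. So at the other endpoint,

$$cr+\beta s\|\mathbf z\|\ge c\left(r+\frac{\|\mathbf z\|^2}{2r}\right)\ge c\|\mathbf w\| .$$

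Each step lowers $r$ by at least $c$ and at most $1$. Since $8nc>1$, the procedure ends with $0<r<8nc$. Then $\|\mathbf w\|\le8nc+4\sqrt n\le12nc$. □

*Theorem 3 (restated):* Let $nc^2\ge1$. Under (4), a random symmetric set of $m$ unit vectors admits a run from $\mathbf w_0$ into a cycle of period two, with probability at least $1-e^{-m\sigma/C_0}$.

*Proof:* Take three disjoint blocks of $B=\lfloor m/6\rfloor$ pairs, and put $\mu=B\sigma$. The minimum in (4) exceeds one, so $\mu\ge m\sigma/7$ when $C_0$ is large.

Case 1: The minimum is attained by its second term. For large $C_0$ we have $\mu\ge3J(R)$. Apply Lemma 5 to two of the blocks.

Case 2: The minimum is $n$. Since $nc^2\ge1$, we have $c^{-2}\ln(2+2nc^2)\le n\ln4$, and so $J(12nc)\le27n$. For large $C_0$ we have $\mu\ge\max(C_2,81)\,n$. Apply Lemma 6 to the first block. The resulting axis is independent of the other two blocks, so Lemma 5 applies to them with $12nc$ in place of $R$.

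In both cases the probability of failure is at most $4e^{-m\sigma/350}$. Since $m\sigma\ge C_0$, this is at most $e^{-m\sigma/C_0}$ for large $C_0$. □

*Theorem 4 (restated):* For $R\ge2L$, the capacity satisfies (5).

*Proof:* For the lower bound, take $\zeta=1/4$ in (2). If $m\le n/(60\sigma)$, the probability of failure is at most $4e^2/60<1/2$.

For the upper bound, suppose first that $nc^2\ge1$. Let $m$ be the least even integer with $m\sigma\ge C_0n$. By Theorem 3, the probability that $N<\infty$, taken over both the random set and the random start, is at most $e^{-n}$. By Fubini's theorem, some set of $m$ vectors has $\Pr(N<\infty)<1/2$.

Suppose next that $nc^2<1$. Let $Y$ consist of the coordinate vectors and their negatives. Every $\mathbf w$ has a coordinate of absolute value at least $\|\mathbf w\|/\sqrt n\ge c\|\mathbf w\|$, so no run stops. This set has $2n\le n/\sigma$ elements. □
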